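# A Misclassification Bound for the Conditional Geometric Score Model Based on Codimension-Two Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional geometric score model of Gotoh and Takeda agrees with the ν-support vector classification up to a certain confidence level and is nonconvex beyond it. We determine how much the nonconvex range can reduce misclassification. The classical guarantee for the convex range involves the probability mass near the best hyperplane. We prove that, once the nonconvex range is admitted, it can be replaced by the mass near a flat of codimension two. If the best hyperplane errs with probability $\eta$, and the data have exponential tails and bounded two-dimensional marginal densities, the worst-case error falls from $\eta^{1/2}$ to $\eta^{2/3}$, up to logarithmic factors. Both exponents are sharp, and the better one is attained by linear programming.

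**The 2020 MSC:** 68Q32, 62H30, 90C26
**Keywords:** classification model, conditional value-at-risk, extended ν-SVM, margin bound, agnostic learning

## 1 Introduction

Minimizing the number of misclassified points is intractable, so linear classification models minimize some other risk. The conditional geometric score (CGS) model of Gotoh & Takeda [9] minimizes the conditional value-at-risk [13], at a confidence level $\beta$, of the negative signed distance to the hyperplane. It is equivalent to the extended ν-SVM of Pérez-Cruz et al. [12]; see [15]. While its optimal value is negative, it yields the same hyperplane as the ν-support vector classification (ν-SVC) [14] with $\nu=1-\beta$. When the optimal value is positive, the problem is nonconvex and the ν-SVC returns the zero vector.

In the experiments of [9], the best predictions came from the nonconvex range. This suggests the following question.

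*If some hyperplane errs with probability $\eta$, how small an error can be guaranteed by tuning $\beta$, with and without the nonconvex range?*

The generalization bounds of Takeda & Sugiyama [15] do not answer it, since they do not compare the computed hyperplane with the best one. For convex models, such a comparison is given by the margin bound (e.g., [2, 6]). Roughly, the error is at most the mass within distance $r$ of the best hyperplane plus a multiple of $\eta/r$. When one-dimensional marginal densities are bounded, this gives the rate $\eta^{1/2}$ of Frei, Cao & Gu [6].

Our results are as follows.

i) If the nonconvex range is admitted, the mass near the best hyperplane can be replaced by the largest mass near an $(n-2)$-dimensional flat inside it. No density is required, so the bound also applies to finite data sets. Its constant depends on the angle between the best normal vector and the difference of the class means.

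ii) The bound holds for global optima of the CGS problem and for a linearization of it.

iii) Under exponential tails and a nondegeneracy condition, the worst-case errors of the best-tuned model have the following orders, up to logarithmic factors. The upper bounds do not depend on the dimension, and each has a matching lower bound.

| Distribution of the data | Convex range | All $\beta$ |
|---|---|---|
| mass $O(r^d)$ within distance $r$ of each $(n-2)$-flat, $1\le d\le2$ | $\eta^{(d-1)/d}$ | $\eta^{d/(d+1)}$ |
| bounded two-dimensional marginal densities ($d=2$) | $\eta^{1/2}$ | $\eta^{2/3}$ |
| density comparable to a Gaussian-smoothed one | $\eta^{1/2}$ | $\eta$ |

The closest earlier work is by Ji et al. [10]. They consider hyperplanes through the origin and assume that two-dimensional marginal densities are bounded *below* near the origin. They show that logistic regression can have error of order $\eta^{1/2}$, whereas minimizing the perceptron loss under a linear normalization gives $O(\eta\log(1/\eta))$. Like them, and like [5, 16], we weigh the pull of correctly labeled points against that of the outliers.

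Errors close to $O(\eta)$ are also attained by specially designed algorithms under log-concavity [1, 17], a lower bound on the density [5], or a high-probability lower bound on the length of projections [18]. None of these conditions follows from those in the first two rows of the table. Polynomial regression [11] takes time that is not polynomial in the inverse accuracy. For the second row, the best previous guarantee we know of in time polynomial in $n$ and $1/\eta$ is $\eta^{1/2}$.

Section 2 recalls the model and the margin bound. Section 3 proves the new bound, and section 4 derives the rates. Section 5 gives the lower bounds, which also cover other classification models.

## 2 CGS Optimization and Misclassification

### 2.1 The Problem and Its Optimality Conditions

Let $\mathrm P$ be a distribution of $(x,y)\in\mathbb R^n\times\{\pm1\}$, with $n\ge2$ and $\mathrm E\|x\|<\infty$. It may be the empirical distribution of finitely many points with weights $p_i$. Put
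$$\pi_\pm:=\mathrm P\{y=\pm1\},\qquad \mu:=\tfrac12\big(\mathrm E[x\mid y=1]-\mathrm E[x\mid y=-1]\big),\qquad \nu:=1-\beta .$$
For $w\ne0$, the geometric score and the error of the hyperplane $H(w,b)=\{x\mid\langle w,x\rangle+b=0\}$ are
$$g:=\frac{y(\langle w,x\rangle+b)}{\|w\|},\qquad \operatorname{err}(w,b):=\mathrm P\{g\le0\}.$$
The function
$$F(w,b,\alpha):=\alpha+\frac1\nu\,\mathrm E\big[-y(\langle w,x\rangle+b)-\alpha\big]^+$$
is convex and positively homogeneous. The CGS problem and its linearization at a unit vector $v$ are
$$(\mathrm Q(\beta))\qquad \text{minimize } F(w,b,\alpha)\ \text{ subject to }\ \|w\|=1,$$
$$(\mathrm{LP}(v;\beta))\qquad \text{minimize } F(w,b,\alpha)\ \text{ subject to }\ \langle v,w\rangle=1 .$$
For finite data, these are Problems (10) and (23) of [9]. We say that $\beta$ is in the *convex range* if the optimal value of $(\mathrm Q(\beta))$ is nonpositive. The following is assumed throughout.

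**Assumption 2.1** $\ 0<\nu<2\min\{\pi_+,\pi_-\}$.

It makes $F$ coercive in $(\alpha+b,\alpha-b)$, uniformly over unit vectors $w$, so $(\mathrm Q(\beta))$ has an optimal solution. The next lemma collects standard facts.

**Lemma 2.2**

1. *A local minimizer $(w,b,\alpha)$ of $(\mathrm Q(\beta))$ is optimal for $(\mathrm{LP}(w;\beta))$.*
2. *If $(w,b,\alpha)$ is optimal for $(\mathrm{LP}(v;\beta))$ with value $\phi$, there is a function $\lambda(x,y)\in[0,1]$ such that*
$$\lambda=1\ \text{ if } g<-\alpha/\|w\|,\qquad \lambda=0\ \text{ if } g>-\alpha/\|w\|, \tag{1}$$
$$\mathrm E[\lambda]=\nu,\qquad \mathrm E[\lambda y]=0,\qquad \mathrm E[\lambda yx]=-\nu\phi\,v. \tag{2}$$
3. *If such a solution has $\alpha<0$, then $\operatorname{err}(w,b)\le\nu$. The same conclusion holds at any point with $w\neq0$ and $F(w,b,\alpha)<0$.*

*Proof.* 1. Move a fraction $t$ of the way toward any feasible point of $(\mathrm{LP}(w;\beta))$. The normal vector then has length $1+O(t^2)$. By homogeneity and local optimality, the directional derivative of $F$ is nonnegative. Convexity gives the claim.

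2. The subgradients of $F$ are the vectors $\nu^{-1}(-\mathrm E[\lambda yx],-\mathrm E[\lambda y],\nu-\mathrm E[\lambda])$ with $\lambda$ as in (1). At an optimum one of them equals $(tv,0,0)$ for some $t$. Euler's identity gives $\phi=t\langle v,w\rangle=t$.

3. If $\alpha<0$, then $\lambda=1$ on $\{g\le0\}$, so the error is at most $\mathrm E[\lambda]$. If $F<0$, then $\alpha<0$ and $0>F\ge\alpha+|\alpha|\operatorname{err}(w,b)/\nu$. □

It therefore suffices to find out how small $\nu$ can be made while $\alpha$ stays negative.

### 2.2 The Margin Bound for the Convex Range

Fix a reference hyperplane $H^*=H(w^*,b^*)$ with $\|w^*\|=1$. Let $g^*$ be its score and $N:=\{g^*\le0\}$ its error event. Nothing is assumed about how these errors arise.

**Assumption 2.3** *The numbers $\eta,R>0$ satisfy $\mathrm P(N)\le\eta$ and, for every unit vector $u$,*
$$\mathrm P\{|\langle u,x\rangle|>R\}\le\eta,\qquad \mathrm E\big[|\langle u,x\rangle|\,1_N\big]\le R\eta .$$

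Any bound on $\|x\|$ can serve as $R$, but in high dimension $R$ can be much smaller. We keep this assumption through section 3.

**Lemma 2.4** *If $\min\{\pi_+,\pi_-\}>2\eta$, and in particular if $\nu>5\eta$, then $\mathrm E[|g^*|1_N]\le2R\eta$.*

*Proof.* If $|b^*|>R$, all but mass $\eta$ lies strictly on one side of $H^*$, so one class has probability at most $2\eta$. Hence $|b^*|\le R$, and $\mathrm E[|g^*|1_N]\le R\eta+|b^*|\eta\le2R\eta$. □

Let $M_1(r):=\mathrm P\{\operatorname{dist}(x,H^*)\le r\}$. The classical margin bound takes the following form.

**Proposition 2.5** *If, for some $r>0$,*
$$\nu>M_1(r)+5\eta+\frac{2R\eta}{r}, \tag{3}$$
*then $\beta$ is in the convex range and every optimal solution of $(\mathrm Q(\beta))$ has error at most $\nu$.*

*Proof.* By Lemma 2.4, $F(w^*,b^*,-r)\le-r+\nu^{-1}\big(r(M_1(r)+\eta)+2R\eta\big)<0$. Apply Lemma 2.2. □

## 3 A Bound for the Nonconvex Range

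In this section, we show that $\alpha$ can stay negative far beyond the level at which the optimal value changes sign.

### 3.1 Codimension-Two Margin

Define
$$M_2(r):=\sup_\Gamma\ \mathrm P\{\operatorname{dist}(x,\Gamma)\le r\},$$
where $\Gamma$ ranges over the $(n-2)$-dimensional flats contained in $H^*$. Clearly $M_2\le M_1$. In the plane, $M_1$ measures a strip and $M_2$ a disc.

The idea is mechanical. If $\alpha\ge0$, every point with $\lambda>0$ is misclassified. Apart from $N$, these points lie in the two wedges between the computed hyperplane and $H^*$. They all turn the hyperplane in the same direction about the common edge of the wedges. Only the mass $\eta$ of $N$ can turn it back, so at equilibrium most of them must be close to the edge.

We treat two settings together.

- **(L)** $(w,b,\alpha)$ is optimal for $(\mathrm{LP}(v;\beta))$, $\ c:=\langle v,w^*\rangle>0$, and $r>0$.
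- **(G)** $(w,b,\alpha)$ is optimal for $(\mathrm Q(\beta))$, $\ c:=\langle\mu,w^*\rangle/\|\mu\|>0$, and $0<r\le\|\mu\|$.

In (L) we divide the solution by $\|w\|$, so that $\|w\|=1$ in both settings. Put
$$\Delta:=5\eta+\frac{24R\eta}{c\,r}.$$

**Proposition 3.1** *In setting (L) or (G), suppose that $\nu>\Delta$ and $\alpha\ge0$. Then $\Gamma:=H(w,b)\cap H^*$ is an $(n-2)$-flat. With $\delta:=\operatorname{dist}(x,\Gamma)$, the events*
$$U:=\{g^*>0,\ g\le-\alpha,\ \delta\le r\},\qquad V:=\{g^*>0,\ g<-\alpha,\ \delta>r\} \tag{4}$$
*satisfy $\mathrm P(U)\ge\nu-\Delta$ and $\mathrm P(V)\le\Delta$.*

*Proof.* Take $\lambda$ and $\phi$ from Lemma 2.2, with $v=w$ in setting (G). Since $\alpha\ge0$, we have $\phi\ge0$, and $g\le0$ wherever $\lambda>0$. We will show that $w\ne\pm w^*$ and
$$\mathrm E[\lambda\,1_{N^c}\,\delta]\le 24R\eta/c. \tag{5}$$
This suffices. Indeed, (5) gives $\mathrm E[\lambda1_{N^c}1_{\{\delta>r\}}]\le24R\eta/(cr)$. The bound on $\mathrm P(V)$ follows because $\lambda=1$ on $V$. The bound on $\mathrm P(U)$ follows from (1) and $\mathrm E[\lambda1_{N^c}]\ge\nu-\eta$.

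Suppose that $w=w^*$. On $N^c\cap\{\lambda>0\}$ we then have $y(b^*-b)=g^*-g>0$, so only one label occurs there. By (2), the other label has $\lambda$-mass $\nu/2$, all of it in $N$. This contradicts $\nu>5\eta$, so $w\ne w^*$.

Let $\theta$ be the angle between $w$ and $w^*$. If $\theta\in(0,\pi)$, the basis dual to $\{w,w^*\}$ in their span consists of two vectors of length $1/\sin\theta$. Expanding in this basis the displacement of $x$ from its nearest point in $\Gamma$, we obtain
$$|g|+|g^*|\ge\delta\sin\theta. \tag{6}$$

*Setting (L).* Both $\langle v,w\rangle$ and $\langle v,w^*\rangle$ are positive, so $w\neq-w^*$. Let $s:=\min\{1,\ c/\langle v,w\rangle\}$. By (2),
$$\mathrm E[\lambda(g^*-sg)]=-\nu\phi\,\big(c-s\langle v,w\rangle\big)\le0. \tag{7}$$
Write
$$g^*-sg=\|w^*-sw\|\,y\,\xi,\qquad \xi=\langle u,x\rangle-D,$$
with a unit vector $u$ and a real number $D$. On $N^c\cap\{\lambda>0\}$ we have $g^*-sg=|g^*|+s|g|$. Since $s\le1$, (6) shows that on this event
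$$y\xi=|\xi|\ge\tau\delta,\qquad \tau:=\frac{s\sin\theta}{\|w^*-sw\|}. \tag{8}$$

We claim that $\tau\ge c/2$. If $s=1$, then
$$\tau=\cos(\theta/2)=\tfrac12\|w+w^*\|\ge\tfrac12\langle v,w+w^*\rangle\ge c/2.$$
If $s<1$, note that $\tau$ is the distance from the origin to the line through $w^*$ and $sw$. This line lies in the hyperplane $\langle v,\cdot\rangle=c$, so $\tau\ge c$.

From (7), (8) and Assumption 2.3,
$$\mathrm E[\lambda1_{N^c}|\xi|]\le\mathrm E[1_N|\xi|]\le(R+|D|)\eta. \tag{9}$$
Suppose that $|D|>2R$. Outside an event of probability at most $\eta$ we have $|\xi|\ge|D|-R$, so (9) gives
$$\nu=\mathrm E[\lambda]\le2\eta+\frac{|D|+R}{|D|-R}\,\eta<5\eta,$$
a contradiction. Hence $|D|\le2R$, and (8) and (9) yield
$$\mathrm E[\lambda1_{N^c}\delta]\le6R\eta/c. \tag{10}$$

*Setting (G).* If $\theta\le\pi/3$, apply (10) with $v=w$ and with $\cos\theta\ge1/2$ in place of $c$. This is legitimate, since the only lower bound on $\nu$ used for (10) was $\nu>5\eta$, and it gives (5).

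Now let $\theta>\pi/3$. Global optimality and Lemma 2.4 give
$$\nu\phi\le\nu F(w^*,b^*,0)\le2R\eta .$$
By (2), $\mathrm E[\lambda|g|]=\nu\phi$ and $\mathrm E[\lambda g^*]=-\nu\phi\cos\theta\le\nu\phi$. Therefore
$$\mathrm E\big[\lambda1_{N^c}(|g|+|g^*|)\big]\le2\nu\phi+\mathrm E[|g^*|1_N]\le6R\eta. \tag{11}$$
It remains to bound $\sin\theta$ from below. The function $\lambda_0:=\nu/(2\pi_y)$ takes values in $[0,1]$, so
$$\phi\ge\alpha+\nu^{-1}\mathrm E[\lambda_0(-g-\alpha)]=-\langle w,\mu\rangle .$$
Moreover, $\nu>24R\eta/(c\|\mu\|)$ implies $\phi\le c\|\mu\|/2$. Thus $\langle w+w^*,\mu\rangle\ge c\|\mu\|/2$, and $\|w+w^*\|\ge c/2$. In particular $w\ne-w^*$. Since $\|w-w^*\|>1$,
$$\sin\theta=\tfrac12\|w-w^*\|\,\|w+w^*\|\ge c/4 .$$
Together with (6) and (11), this proves (5). □

**Theorem 3.2** *In setting (L) or (G), suppose that*
$$\nu>M_2(r)+5\eta+\frac{24R\eta}{c\,r}. \tag{12}$$
*Then $\alpha<0$ and $\operatorname{err}(w,b)\le\nu$.*

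*Proof.* If $\alpha\ge0$, Proposition 3.1 gives $\nu-\Delta\le\mathrm P(U)\le M_2(r)$, contrary to (12). Apply Lemma 2.2. □

Condition (12) is condition (3) with $M_2$ in place of $M_1$, at the price of a factor $12/c$ in the last term. By Lemma 2.2, the theorem also covers every local minimizer of $(\mathrm Q(\beta))$ with $c=\langle w,w^*\rangle>0$.

### 3.2 Choice of the Confidence Level

For finite data, the bound can be attained without knowing $\eta$, $R$ or $r$. We normalize by the difference of the class means, a device from linear programming discriminant analysis [7].

**Algorithm 3.3**

*Step 0. Let $v=\mu/\|\mu\|$ and $\nu=\min\{\pi_+,\pi_-\}$.*

*Step 1. Solve $(\mathrm{LP}(v;1-\nu))$ and record its hyperplane. If the problem is unbounded, record that of any feasible point with negative value.*

*Step 2. If $\nu\ge\min_ip_i$, halve $\nu$ and go to Step 1. Otherwise, output the recorded hyperplane with the smallest error.*

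**Corollary 3.4** *Suppose that $c=\langle\mu,w^*\rangle/\|\mu\|>0$, and let $\bar\nu$ be the infimum over $r>0$ of the right-hand side of (12). If $\bar\nu<\min\{\pi_+,\pi_-\}$, Algorithm 3.3 outputs a hyperplane with error at most $2\bar\nu$.*

*Proof.* Take the smallest tested value $\nu>\bar\nu$. Its hyperplane has error at most $\nu$, by Theorem 3.2 or Lemma 2.2. Either $\nu\le2\bar\nu$, or $\nu<\min_ip_i$ and the error is zero. □

For $\ell$ equally weighted points, the algorithm solves $O(\log\ell)$ linear programs.

## 4 Rates of Misclassification and Misprediction

Fix $L\ge1$ and $d\in[1,2]$, and consider the following conditions.

- **(a)** $\pi_\pm\ge1/L$, and $\mathrm P\{|\langle u,x\rangle|>t\}\le2e^{-t/L}$ for all unit vectors $u$ and all $t>0$.
- **(b)** Some hyperplane $H^*$ has error at most $\eta$ and $\langle w^*,\mu\rangle\ge1/L$.
- **(c)** $\mathrm P\{\operatorname{dist}(x,\Gamma)\le r\}\le Lr^d$ for all $(n-2)$-flats $\Gamma$ and all $r>0$.
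- **(c′)** The density of $x$ lies between $1/L$ and $L$ times that of $x_0+\sigma G$. Here $\sigma=1/L$, $x_0$ is an arbitrary random vector, and $G$ is an independent standard Gaussian vector.

Let $\mathcal P_d$ be the class of distributions satisfying (a), (b) and (c), and let $\mathcal S$ be the class satisfying (a), (b) and (c′). Condition (c′) implies (c) with $d=2$ and a larger $L$.

In this section, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $L$, and $\eta$ is sufficiently small in terms of $d$ and $L$. Integrating the tail bound in (a) shows that Assumption 2.3 holds with
$$R=O(\log(1/\eta)),\qquad\text{and moreover}\qquad \mathrm E[\langle u,x\rangle^21_N]\le R^2\eta \tag{13}$$
for all unit vectors $u$. Also $1/L\le\|\mu\|\le2L^2$, so $1/c=O(1)$.

**Proposition 4.1** *Let $\mathrm P\in\mathcal P_d$ with $d>1$. For some $\beta$ in the convex range, every optimal solution of $(\mathrm Q(\beta))$ has error $O(\eta^{(d-1)/d}\log(1/\eta))$.*

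*Proof.* Project onto the plane spanned by $w^*$ and a unit vector $u\perp w^*$. The part of the strip with $|\langle u,x\rangle|\le t$ is covered by $\lceil t/r\rceil$ discs of radius $2r$. Hence
$$M_1(r)\le\mathrm P\{|\langle u,x\rangle|>t\}+\lceil t/r\rceil L(2r)^d. \tag{14}$$
Take $t=R$ and $r=\eta^{1/d}$, and apply Proposition 2.5. □

For $d>1$, the requirement $\langle w^*,\mu\rangle\ge1/L$ is automatic after enlarging $L$. Indeed, (14) gives $M_1(r_0)\le1/2$ for a constant $r_0>0$, and then Lemma 2.4 yields
$$2\langle w^*,\mu\rangle=\mathrm E[g^*\mid y=1]+\mathrm E[g^*\mid y=-1]\ge r_0(1/2-\eta)-2LR\eta .$$

For the class $\mathcal S$, we also use the bound on $\mathrm P(V)$ in Proposition 3.1.

**Lemma 4.2** *Let $\mathrm P\in\mathcal S$, $\kappa:=1+\sqrt{2\log(1/\eta)}$ and $r:=\sigma/(8\kappa)$. For any hyperplane not parallel to $H^*$ and any $\alpha\ge0$, the events (4) satisfy*
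$$\mathrm P(U)\le L\eta+L^2(\mathrm P(V)+\eta).$$

*Proof.* Let $z$ be the projection of $x$ onto the span of the unit normals $w$ and $w^*$, translated so that $\Gamma$ projects to the origin. Put
$$S:=\{z\mid\operatorname{sign}(\langle w^*,z\rangle)\,\langle w,z\rangle<-\alpha\},$$
$$S_1:=S\cap\{\|z\|\le r\},\qquad S_2:=S\cap\{r<\|z\|\le2r\}.$$
Outside $N$ the label is $\operatorname{sign}\langle w^*,z\rangle$, and lines have probability zero. Thus $\mathrm P(U)\le\mathrm P\{z\in S_1\}$ and $\mathrm P\{z\in S_2\}\le\mathrm P(V)+\eta$. Since $\alpha\ge0$, we have $2S_1\subset S_1\cup S_2$, so the area of $S_2$ is at least three times that of $S_1$.

Let $\gamma_a$ be the planar Gaussian measure with mean $a$ and covariance $\sigma^2I$. If $\|a\|\le\kappa\sigma$, its density varies on $\{\|z\|\le2r\}$ by a factor of at most
$$\exp\big(4r(\kappa\sigma+2r)/\sigma^2\big)\le e^{5/8}<3,$$
so $\gamma_a(S_1)\le\gamma_a(S_2)$. Otherwise, $\gamma_a(S_1)\le e^{-(\kappa-1)^2/2}=\eta$. In both cases $\gamma_a(S_1)\le\gamma_a(S_2)+\eta$. Average over $x_0$ and use (c′). □

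**Theorem 4.3** *There is a constant $C$ with the following property. Let $\nu_0\le\nu\le1/(2L)$, where*
$$\nu_0:=C\big(\eta\log(1/\eta)\big)^{d/(d+1)}\ \text{ if }\mathrm P\in\mathcal P_d,\qquad \nu_0:=C\eta\log^{3/2}(1/\eta)\ \text{ if }\mathrm P\in\mathcal S .$$

1. *Every optimal solution of $(\mathrm Q(\beta))$ or of $(\mathrm{LP}(\mu/\|\mu\|;\beta))$ has error at most $\nu$.*
2. *Form these two problems from $\ell\ge Cn\log(1/\eta)/\eta$ independent, equally weighted samples. With probability at least $0.9$, simultaneously for all such $\nu$, every optimal solution has training error at most $\nu$ and error at most $3\nu$ under $\mathrm P$.*

*Proof.* 1. Take $r=(R\eta)^{1/(d+1)}$ for $\mathcal P_d$, and take $r$ from Lemma 4.2 for $\mathcal S$. In both cases $r\le1/(2L)$, and $\nu>\Delta$ if $C$ is large. Suppose that $\alpha\ge0$. Proposition 3.1 gives, respectively,
$$\nu\le\Delta+Lr^d=O\big((R\eta)^{d/(d+1)}\big),\qquad \nu\le\Delta+L\eta+L^2(\Delta+\eta)=O(R\kappa\eta).$$
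By (13), either inequality contradicts $\nu\ge\nu_0$ for large $C$. Hence $\alpha<0$, and Lemma 2.2 applies.

2. We mark empirical quantities with a hat. Consider the two classes, the error events of hyperplanes, the events $\{|\langle u,x\rangle|>t\}$, and the events (4). They are defined by boundedly many polynomial inequalities of bounded degree in $O(n)$ parameters, so they form a family of VC dimension $O(n)$ [8]. By the relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1], with probability at least $0.99$ every event $A$ of this family satisfies
$$\hat{\mathrm P}(A)\le2\mathrm P(A)+\eta,\qquad \mathrm P(A)\le2\hat{\mathrm P}(A)+\eta. \tag{15}$$
Symmetrization, the contraction inequality and (13) give
$$\mathrm E\sup_{\|u\|=1}\hat{\mathrm E}\big[|\langle u,x\rangle|1_N\big]\le R\eta+2\sqrt{nR^2\eta/\ell}\le2R\eta .$$
The supremum is therefore at most $200R\eta$ with probability at least $0.99$. The class covariances have norm $O(1)$, so Chebyshev's inequality gives $\|\hat\mu-\mu\|\le1/(2L)$ with probability at least $0.95$.

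When these three events occur, $\hat{\mathrm P}$ satisfies Assumption 2.1, and it satisfies Assumption 2.3 with $(3\eta,70R)$. Also $1/\hat c=O(1)$ and $r\le\|\hat\mu\|$, so Proposition 3.1 applies to $\hat{\mathrm P}$ with $\hat\Delta=O(\Delta)$. If $\alpha\ge0$, that proposition and (15) give
$$\mathrm P(U)\ge(\nu-\hat\Delta-\eta)/2,\qquad \mathrm P(V)\le2\hat\Delta+\eta,$$
which leads to the same contradiction as in part 1. Thus the training error is at most $\nu$, and (15) bounds the error under $\mathrm P$ by $2\nu+\eta\le3\nu$. □

## 5 Lower Bounds and Relation to the Other Classification Models

In this section, we show that the exponents of section 4 cannot be improved, even if $\beta$ and the intercept are chosen with full knowledge of $\mathrm P$. Here $L$ is at least a suitable absolute constant, and $\eta$ is small.

All our examples are planar. Let $z\in\mathbb R^2$ have a density, let $y$ be an independent uniform sign, and put $x=yz$. Then $\pi_\pm=1/2$ and $\mu=\mathrm E[z]$. We take $w^*=(0,1)$ and $b^*=0$, and write
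$$w=(\sin\theta,\cos\theta),\qquad w^\perp=(\cos\theta,-\sin\theta),\qquad\theta\in(-\pi,\pi].$$
The score is $\langle w,z\rangle+yb$. Hence, for every intercept $b'$,
$$\operatorname{err}(w,b')\ge\tfrac12\mathrm P\{\langle w,z\rangle<0\}. \tag{16}$$

Let $(w,b,\alpha)$ be a local minimizer of $(\mathrm Q(\beta))$ with value $\phi$. By (1) and (2), the two nested events $\{\langle w,z\rangle<-\alpha\mp b\}$ both have probability $\nu$. Almost surely, then, $\lambda$ is the indicator of a single event $T=\{\langle w,z\rangle<\rho\}$, and
$$\mathrm P(T)>0,\qquad \mathrm E[\langle w^\perp,z\rangle1_T]=0,\qquad \mathrm E[\langle w,z\rangle1_T]=-\nu\phi. \tag{17}$$

Define the squares $A_+:=[1,2]\times[1,2]$ and $A_-:=[1,2]\times[-2,-1]$. For $|\theta|\le1/5$ we have $\cos\theta-2|\sin\theta|>1/2$, and therefore
$$\langle w^\perp,z\rangle>\tfrac12\ \text{ on }[1,2]\times[-2,2],\qquad \pm\langle w,z\rangle>\tfrac12\ \text{ on }A_\pm. \tag{18}$$
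Let $Z(a,t,p)$ be the mixture of the uniform distributions on $A_0:=[-a,a]\times[0,t]$, $A_-$ and $A_+$, with weights $p$, $\eta$ and $1-p-\eta$. If $a,t\le1$ and $p\le1/4$, it satisfies (a) and (b). The two squares give a disc of radius $r$ mass at most $\min\{1,\pi r^2\}\le\pi r^d$, so (c) only has to be checked for $A_0$.

### 5.1 The ν-Support Vector Classification

**Theorem 5.1** *For every $d\in[1,2]$, there is $\mathrm P\in\mathcal P_d$ such that, for every $\beta$ in the convex range, every optimal normal vector $w$ of $(\mathrm Q(\beta))$ and every $b'$,*
$$\operatorname{err}(w,b')\ge\eta^{(d-1)/d}/80 .$$
*There is also $\mathrm P\in\mathcal S$ for which the same holds with the lower bound $\eta^{1/2}/130$.*

*Proof.* For the first statement, take $Z(1,t,p)$ with $t=\eta^{1/d}$ and $p=t^{d-1}/10$, so that $pt=\eta/10$. The component on $A_0$ gives a disc of radius $r$ mass at most $p\min\{\pi r^2/(2t),\,r\}\le r^d$. This verifies (c).

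Suppose that $|\theta|\le t$. Then $|\langle w,z\rangle|\le2t<1/2$ on $A_0$. We distinguish two cases.

- If $\rho\le1/2$, then $T$ misses $A_+$. Either $T\subset A_-$ almost surely, or $T\supset A_-$ and $\mathrm E[\langle w,z\rangle1_T]\le-\eta/2+2tp$. In both situations this expectation is negative. By (17), this contradicts $\phi\le0$.
- If $\rho>1/2$, then $T\supset A_-\cup A_0$. The center of $A_0$ is $(0,t/2)$, so $\mathrm E[\langle w^\perp,z\rangle1_T]\ge\eta/2-pt/2>0$, contrary to (17).

Hence $|\theta|>t$. The half-plane $\{\langle w,z\rangle<0\}$ then contains one of the two triangles $\{0<z_2<t|z_1|,\ 0<\pm z_1<1\}$, each of which is a quarter of $A_0$. By (16), the error is at least $p/8$.

For the second statement, let the distribution of $z$ be the sum of three parts:

- the standard Gaussian measure restricted to $\{z_2>0\}$, which has mass $1/2$;
- mass $1/2-\eta$, uniform on $B:=[1,2]\times[0,1]$;
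- mass $\eta$, uniform on $A_-$.

The density of $x$ is within an absolute constant factor of the standard Gaussian density, and (a) and (b) hold. Thus $\mathrm P\in\mathcal S$.

Suppose that $|\theta|\le\sqrt\eta/10$. Since $\phi\le0$, (17) forces $\rho>0$, so $T\supset A_-$. The density of $\langle w,z\rangle$ is at most $2$. Consequently
$$0\le\mathrm E[\langle w,z\rangle1_T]\le-\eta/2+\rho^2,$$
and $\rho\ge\sqrt{\eta/2}$. On $B$ we have $\langle w,z\rangle\le z_2+2|\theta|$, so $T$ contains $B\cap\{z_2\le\sqrt\eta/2\}$. By (18), the two uniform parts contribute at least $\sqrt\eta/10$ to $\mathrm E[\langle w^\perp,z\rangle1_T]$.

If the Gaussian part were carried by $\{\langle w,z\rangle>0\}$, its contribution would vanish by symmetry. That half-plane differs from $\{z_2>0\}$ by two sectors of angle $|\theta|$. The actual contribution is therefore at least $-(|\theta|/\pi)\mathrm E\|G\|\ge-|\theta|/2$. The total is positive, contrary to (17).

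Hence $|\theta|>\sqrt\eta/10$. By (16), the Gaussian part alone gives an error of at least $|\theta|/(4\pi)\geq\sqrt\eta/130$. □

The proof uses only (17) with $\phi\le0$. The optimality conditions of the soft margin SVC and of robust linear programming [3] have this form whenever $w\ne0$, so the theorem applies to them too. For $d=1$, all these models have error at least $1/80$ however small $\eta$ is, while the error of the tuned CGS model tends to zero.

### 5.2 The Nonconvex Range and General Margin Losses

**Theorem 5.2** *For every $d\in[1,2]$, there is $\mathrm P\in\mathcal P_d$ such that*
$$\operatorname{err}(w,b')\ge(\eta/4)^{d/(d+1)}/40\qquad\text{for all }b'$$
*in each of the following cases.*

1. *$w$ is the normal vector of a local minimizer of $(\mathrm Q(\beta))$ for some $\beta\in(0,1)$.*
2. *$w$ locally minimizes $\mathrm E[\psi(y(m\langle w,x\rangle+b))]$ on the unit circle for some $m>0$ and $b\in\mathbb R$, where $\psi:\mathbb R\to\mathbb R$ is convex, nonincreasing, and strictly decreasing on $(-\infty,0]$.*

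*Proof.* Take $Z(a,a,p)$ with $a=(\eta/4)^{1/(d+1)}$ and $p=a^d$, so that $ap=\eta/4$. The component on $A_0$ gives a disc of radius $r$ mass at most $p\min\{1,\pi r^2/(2a^2)\}\le2r^d$. This verifies (c).

In both cases there is a nonincreasing function $k\ge0$ such that $K:=k(\langle w,z\rangle)$ satisfies
$$\mathrm E[K]>0,\qquad\mathrm E[K\langle w^\perp,z\rangle]=0. \tag{19}$$
In case 1, take $K=1_T$. In case 2, take $k(s)=-\psi'(ms+b)-\psi'(ms-b)$, with right derivatives. The equality follows by differentiating in $\theta$. The inequality holds because every hyperplane gives a negative score with positive probability.

Suppose that $|\theta|\le1/5$. On $A_0$ we have $\|z\|\le\sqrt2a<1/2$. By (18), $K\ge k(-1/2)$ on $A_-$, and $K\le k(-1/2)$ on $A_0\cup A_+$. Hence $J:=\mathrm E[K1_{A_-}]$ is positive and at least $k(-1/2)\eta$. It follows that
$$\mathrm E[K\langle w^\perp,z\rangle]\ge\frac J2-\sqrt2\,ap\,k(-1/2)\ge\Big(\frac12-\frac{\sqrt2}4\Big)J>0,$$
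contrary to (19).

Thus $|\theta|>1/5$. The set $A_0\cap\{\langle w,z\rangle<0\}$ contains a sector of radius $a$ and angle $|\theta|$, whose probability is $p|\theta|/4\ge p/20$. Apply (16). □

Case 2 covers every nonzero solution of a model that combines such a loss with a penalty or constraint on the Euclidean norm, convex or not. The tuned CGS model therefore attains the best exponent available to any of these models on $\mathcal P_d$.

Finally, the exponent $1$ on $\mathcal S$ cannot be improved by any method. For Gaussian data labeled by a hyperplane through the origin, with labels flipped independently with probability $\eta$, every classifier has error at least $\eta$. This completes the table in section 1.

## 6 Concluding Remarks

The CGS model has two critical confidence levels. At the first, the optimal value changes sign and the ν-SVC ceases to give a hyperplane. At the second, the threshold $\alpha$ changes sign and the guarantee $\operatorname{err}\le1-\beta$ is lost. The first is controlled by the mass near a hyperplane, and we have shown that the second is controlled by the mass near a flat of codimension two. The interval between them accounts for a sharp polynomial gain in the worst-case error, which gives theoretical support to the observation in [9]. The gain comes from being able to use these larger values of $\beta$, and it does not require global optimization.

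The comparison concerns worst cases and does not predict an improvement on every data set. We have not determined the exact logarithmic factors or the best dependence on $c$. We also do not know whether an algorithm of a different kind can improve the exponent $2/3$ on $\mathcal P_2$ in time polynomial in $n$ and $1/\eta$.

## References

[1] P. Awasthi, M.F. Balcan and P.M. Long, The power of localization for efficiently learning linear separators with noise, *J. ACM* 63 (2017) Article 50.

[2] S. Ben-David, D. Loker, N. Srebro and K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, *Proc. ICML*, 2012.

[3] K.P. Bennett and O.L. Mangasarian, Robust linear programming discrimination of two linearly inseparable sets, *Optim. Methods Softw.* 1 (1992) 23-34.

[4] S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.* 9 (2005) 323-375.

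[5] I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis, Non-convex SGD learns halfspaces with adversarial label noise, *Proc. NeurIPS*, 2020.

[6] S. Frei, Y. Cao and Q. Gu, Agnostic learning of halfspaces with gradient descent via soft margins, *Proc. ICML*, 2021.

[7] F. Glover, Improved linear programming models for discriminant analysis, *Decis. Sci.* 21 (1990) 771-785.

[8] P.W. Goldberg and M.R. Jerrum, Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers, *Mach. Learn.* 18 (1995) 131-148.

[9] J. Gotoh and A. Takeda, A linear classification model based on conditional geometric score, Discussion Paper No. 1096, Institute of Policy and Planning Sciences, University of Tsukuba, 2004.

[10] Z. Ji, K. Ahn, P. Awasthi, S. Kale and S. Karp, Agnostic learnability of halfspaces via logistic loss, *Proc. ICML*, 2022.

[11] A.T. Kalai, A.R. Klivans, Y. Mansour and R.A. Servedio, Agnostically learning halfspaces, *SIAM J. Comput.* 37 (2008) 1777-1805.

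[12] F. Pérez-Cruz, J. Weston, D.J.L. Herrmann and B. Schölkopf, Extension of the ν-SVM range for classification, in *Advances in Learning Theory: Methods, Models and Applications*, IOS Press, Amsterdam, 2003, 179-196.

[13] R.T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, *J. Bank. Finance* 26 (2002) 1443-1471.

[14] B. Schölkopf, A.J. Smola, R.C. Williamson and P.L. Bartlett, New support vector algorithms, *Neural Comput.* 12 (2000) 1207-1245.

[15] A. Takeda and M. Sugiyama, ν-support vector machine as conditional value-at-risk minimization, *Proc. ICML*, 2008.

[16] K. Talwar, On the error resistance of hinge-loss minimization, *Proc. NeurIPS*, 2020.

[17] Z. Zheng, Proper agnostic learning of affine halfspaces under log-concave marginals, arXiv:2611.04344, 2026.

[18] Near-optimal robust learning of halfspaces over the hypercube, arXiv:2612.31815, 2026.
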